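# TWO EVALUATION POINTS SUFFICE FOR CONVEX OPTIMIZATION WITH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex programs with expectation-valued constraints in which gradients and constraint values come from separate oracles, and ask at how many points the constraints must be evaluated. For smooth data, an augmented Lagrangian (AL) scheme that evaluates them at only two points attains the optimal gradient complexity $\mathcal O(\sqrt{L/\epsilon}+\sigma^2/\epsilon^2)$, for any number of variables and constraints. One point is not enough: the first term then becomes $\Theta((L/\epsilon)^{2/3})$. For deterministic methods, the complexities with one, two and three points are $\Theta(L/\epsilon)$, $\Theta(\sqrt{(L/\epsilon)\log(L/\epsilon)})$ and $\Theta(\sqrt{L/\epsilon})$. For nonsmooth but smoothable data, a single point yields complexity $\mathcal O(1/\epsilon+\sigma^2/\epsilon^2)$.

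## 1 INTRODUCTION

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, and consider the convex program

$$\min_{x\in\mathcal X}\left\{f(x)\triangleq\mathbb E[\tilde f(x,\xi)]\ \middle|\ g_i(x)\triangleq\mathbb E[\tilde g_i(x,\xi)]\le0,\ i=1,\dots,m\right\}.\tag{P}$$

The variance-reduced AL scheme of Zhang and Shanbhag (2024) accesses (P) through two oracles. Its primal step is charged only to a first-order oracle $\mathcal{SO}^{\rm fir}$, which samples gradients. Its multiplier step calls a zeroth-order oracle $\mathcal{SO}^{\rm zer}$, which samples constraint values at one new point per iteration.

However, the gradient of the AL function involves $g(x)$, and $\mathcal{SO}^{\rm fir}$ cannot detect a constant added to $g$. A primal step that uses only this oracle must therefore infer constraint values from measurements taken elsewhere. Call a point at which $\mathcal{SO}^{\rm zer}$ is queried a *site*. We ask: *how many sites are needed, and what does it cost in gradients to use only a few?* The question matters when sensitivities are cheap but each absolute level requires a separate experiment.

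### 1.1 Prior Research

(a) **Stochastic AL and primal-dual schemes.** With a constant penalty, Zhang and Shanbhag (2024) obtain primal error $\epsilon$ from $\mathcal O(\epsilon^{-2})$ sites. They also sketch a variant with $\mathcal O(\log(1/\epsilon))$ multiplier updates, and they leave the gradient cost open. The schemes of Zhang et al. (2022) and Boob et al. (2023) sample $g$ at every iterate.

(b) **Accelerated schemes.** Without functional constraints, the optimal complexity is $\mathcal O(\sqrt{L/\epsilon}+\sigma^2/\epsilon^2)$ (Lan 2012). With smooth constraints and exact oracles, Zhang and Lan (2022) attain $\mathcal O(\sqrt{L/\epsilon})$, using a new site with every gradient. In a stochastic gradient-free model, Abronin et al. (2026) use $\mathcal O(\epsilon^{-1/2})$ sequential rounds and give lower bounds on the number of samples of the constraint levels. Loginov et al. (2026, Appendix O) also treat level information separately. Cutting-plane methods in the multiplier space (Xu 2022; Fomin and Gasnikov 2026) use few multiplier updates when $m$ is small, but the count grows with both $m$ and $\log(1/\epsilon)$.

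(c) **Quadrature.** Values can be recovered by integrating gradients. With $N$ nodes, a Lipschitz integrand can be integrated with error $\Theta(N^{-1})$ deterministically and $\Theta(N^{-3/2})$ by stratified sampling (Bakhvalov 1959; Haber 1966). Both errors exceed the accelerated rate $N^{-2}$. Thus the entire gradient budget of an optimal method cannot, in general, recover even one distant value to the target accuracy.

**Gap:** To our knowledge, no existing method attains the optimal gradient complexity with a number of sites independent of $\epsilon$, and no lower bound relates sites to gradient calls.

### 1.2 Contributions and Organization

We determine the trade-off up to absolute constants. Table 1 gives the result, where $L$ is the scaled smoothness constant defined in Section 2.

Table 1: Worst-case number of gradient calls for error $\epsilon$ with exact oracles, where $\kappa=L/\epsilon$.

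| Sites | Deterministic methods | Randomized methods |
|---|---|---|
| 1 | $\Theta(\kappa)$ | $\Theta(\kappa^{2/3})$ |
| 2 | $\Theta(\sqrt{\kappa\log\kappa})$ | $\Theta(\sqrt\kappa)$ |
| 3 or more | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

With gradient noise $\sigma$ and value noise $\nu$, each upper bound holds with $\mathcal O(\sigma^2/\epsilon^2)$ additional gradient calls and $\mathcal O(1+\nu^2/\epsilon^2)$ value samples. The lower bounds persist when each site is replaced by a large batch of simultaneous sites.

The upper bounds do not recover constraint values accurately. They rest on the following consequence of convexity: a large quadrature error along a segment forces a proportionally large slack in the interior of that segment, and this slack absorbs the error.

Section 2 presents the scheme. Section 3 proves the upper bounds, the extension to smoothable data and the lower bounds. Section 4 concludes.

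## 2 AN AUGMENTED LAGRANGIAN FRAMEWORK WITH FEW SITES

**Assumption 1** (a) $\mathcal X$ has diameter at most $D$. (b) (P) has a solution $x^*$ with value $f^*$, and a multiplier $\lambda^*\ge0$ with $f+\lambda^{*\top}g\ge f^*$ on $\mathcal X$. A number $R>0$ with $R\ge2\|\lambda^*\|$ is known. (c) The functions $f,g_1,\dots,g_m$ are convex, and their gradients are Lipschitz with constants $L_f,L_1,\dots,L_m$.

Norms are Euclidean for vectors and spectral for matrices, and $d_-$ is the distance to $\mathbb R^m_-$. We define

$$F\triangleq(f,Rg),\qquad L\triangleq D^2\Big(L_f+R\big(\textstyle\sum_iL_i^2\big)^{1/2}\Big),\qquad\delta(x)\triangleq f(x)-f^*+R\,d_-(g(x)).$$

Since $f(x)-f^*\ge-\frac R2d_-(g(x))$, the error $\delta$ controls both suboptimality and infeasibility:

$$\delta(x)\ge\max\left\{|f(x)-f^*|,\ \tfrac R2d_-(g(x))\right\}.\tag{1}$$

**Definition 1** (Oracles) At $x\in\mathcal X$, $\mathcal{SO}^{\rm fir}$ returns an unbiased estimate $H$ of the Jacobian $\nabla F(x)$ with $D^2\,\mathbb E\|H-\nabla F(x)\|^2\le\sigma^2$. The oracle $\mathcal{SO}^{\rm zer}$ returns an unbiased estimate $\tilde g$ of $g(x)$ with $R^2\,\mathbb E\|\tilde g-g(x)\|^2\le\nu^2$. Each call uses a fresh sample.

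Rescaling $x$ and $g$ leaves $L,\sigma,\nu$ and $\delta$ unchanged, so we take $D=R=1$ through Theorem 8. Let

$$\mathcal M\triangleq\{(1,\lambda):\lambda\ge0,\ \|\lambda\|\le1\},\qquad P(v)\triangleq\max_{\mu\in\mathcal M}\mu^\top v .$$

Then $P$ is nondecreasing and $\sqrt2$-Lipschitz, and $\delta(x)=P(F(x))-f^*$. For $\mu\in\mathcal M$, the Lagrangian $\ell=\mu^\top F$ is convex and $L$-smooth. We fix $V\in(0,L]$ such that every such $\ell$ satisfies

$$(\nabla\ell(x)-\nabla\ell(x'))^\top(x-x')\le V\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

The choice $V=L$ is always valid.

The inner scheme starts from a point $y$ and an estimate $c$ of $F(y)$. It never calls $\mathcal{SO}^{\rm zer}$.

> **Gradient-only AL scheme (G-AL).** Given $y\in\mathcal X$, $c\in\mathbb R^{m+1}$ and an integer $T\ge1$, set $x_0=z_0=y$, $\mu_0=(1,0)$ and $1/\rho=L/T+\sigma\sqrt T$. Draw one Jacobian sample at $y$ and call it $H_{j,0}$ for every $j\ge0$. For $k=0,\dots,T-1$:
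>
> [1] Set $w_k=\dfrac{(T+k)x_k+z_k}{T+k+1}$.
>
> [2] If $k\ge1$, draw a new sample $H_{j,k}$ at $y+4^{-j}(w_k-y)$ for each $j\ge0$ such that $2^j$ divides $k$. For all other $j$, keep $H_{j,k}=H_{j,k-1}$.
>
> [3] Define the affine model $A_k(z)=c+\frac34\sum_{j\ge0}4^{-j}H_{j,k}(w_k-y)+H_{0,k}(z-w_k)$.
>
> [4] Let $(z_{k+1},\mu_{k+1})$ be the saddle point of
> $$\min_{z\in\mathcal X}\max_{\mu\in\mathcal M}\ \mu^\top A_k(z)+\tfrac1{2\rho}\|z-z_k\|^2-\tfrac1{2\rho}\|\mu-\mu_k\|^2 .$$
>
> [5] Set $x_{k+1}=\dfrac{(T+k)x_k+z_{k+1}}{T+k+1}$.
>
> Return $x_T$.

Indices with $2^j\ge T$ keep their initial sample, so the series in [3] has a closed-form tail. The scheme makes $1+\sum_{j\ge0}\lfloor(T-1)/2^j\rfloor<2T$ oracle calls.

Step [4] is the proximal method of multipliers (Rockafellar 1976) with bounded multipliers, applied to an affine model as in Zhang et al. (2022). Steps [1] and [5] are standard acceleration (Lan 2012; Zhang and Lan 2022). The geometric Riemann sum in [3] is the $q$-integral of Jackson (1910). What is new is its use, with nodes refreshed at different frequencies, as a substitute for constraint values.

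To *measure* at a site $a$, we average $M$ calls of $\mathcal{SO}^{\rm zer}$ and obtain an estimate $\hat F(a)$. The objective coordinate of $\hat F(a)$ only adds a constant to our subproblems. It may be set to zero in the scheme and treated as $f(a)$ in the analysis. Hence $\mathbb E\|\hat F(a)-F(a)\|\le\nu/\sqrt M$.

> **Phase.** Given a measured site $a$, a point $u\in\mathcal X$, and parameters $\theta\in[0,\frac12]$, $\tau>0$ and $T$:
>
> [1] Choose $0=t_0<\dots<t_q=1-\theta$ such that each $h_i\triangleq t_i-t_{i-1}$ satisfies
> $$h_i\le1/T,\qquad h_i\le\theta\min\{t,1-t\}+\tau\quad\text{for all }t\in[t_{i-1},t_i].\tag{3}$$
>
> [2] Draw a Jacobian sample $H_i$ at each point $a+t_i(u-a)$. Set
> $$y=\theta a+(1-\theta)u,\qquad c=\hat F(a)+\textstyle\sum_ih_iH_i(u-a).$$
>
> [3] Return the output $u^+$ of (G-AL) with inputs $(y,c,T)$.
>
> In a *stratified* phase, $\theta=0$ and each node $t_i$ in [2] is replaced by an independent uniform point of $[t_{i-1},t_i]$.

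For $\theta>0$, take the points $\frac\tau\theta((1+\theta)^i-1)$ that lie in $[0,\frac12]$, their reflections about $\frac12$, the point $\frac12$ and the multiples of $1/T$. Cutting this partition at $1-\theta$ gives (3) with

$$q=\mathcal O\big(T+\theta^{-1}\log(1+\theta/\tau)\big).\tag{4}$$

For $\theta=0$, a uniform partition gives $q=\mathcal O(T+1/\tau)$.

## 3 RATE ANALYSIS

### 3.1 Preliminary Results

Fix the inputs of (G-AL) and let $G(x)\triangleq F(x)-F(y)+c$. Let $\bar A_k$ be the model $A_k$ with each sample replaced by the true Jacobian at the point where it was drawn. Both $w_k$ and $w_{k+1}$ lie within $1/T$ of $x_{k+1}$, so

$$\|w_{k+1}-w_k\|\le2/T.\tag{5}$$

Up to a small error, $\bar A_k$ lies above the tangent at $w_k$. It also satisfies the convexity inequality at every point one quarter of the way from $y$ to another point of $\mathcal X$.

**Lemma 2** (Two-sided model) Let $\mu\in\mathcal M$, $\ell=\mu^\top G$ and $\gamma=2L/(3T^2)$. For all $k$ and all $x,z\in\mathcal X$,

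(i) $\ell(w_k)+\nabla\ell(w_k)^\top(z-w_k)\le\mu^\top\bar A_k(z)+\gamma$;

(ii) $\mu^\top\bar A_k(\frac34y+\frac14x)\le\frac34\ell(y)+\frac14\ell(x)+\frac\gamma4$.

*Proof.* Write $w=w_k$ and $p_j=y+4^{-j}(w-y)$. Let $\tilde p_j$ be the point where $H_{j,k}$ was drawn. Then $\tilde p_0=w$. By (5) and $w_0=y$, we have $\|p_j-\tilde p_j\|\le2^{1-j}/T$. Hence the numbers $\gamma_j=\frac L2\|p_j-\tilde p_j\|^2$ satisfy $\gamma_0=0$ and $\sum_j\gamma_j\le\gamma$.

As in Devolder et al. (2014), convexity and smoothness give

$$\ell(p)\ge\ell(p_j)+\nabla\ell(\tilde p_j)^\top(p-p_j)-\gamma_j\qquad\text{for all }p\in\mathcal X.$$

Put $s_j=\nabla\ell(\tilde p_j)^\top(w-y)$. Take $p=p_{j-1}$ and sum over $j\ge1$, then take $p=p_{j+1}$ and sum over $j\ge0$. This yields

$$3\sum_{j\ge1}4^{-j}s_j-\gamma\ \le\ \ell(w)-\ell(y)\ \le\ \tfrac34\sum_{j\ge0}4^{-j}s_j+\gamma.\tag{6}$$

Since $\mu^\top c=\ell(y)$, the right inequality is (i).

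For (ii), write $\frac34y+\frac14x-w=\frac34(y-w)+\frac14(x-w)$. The terms in $s_0$ cancel, leaving

$$\mu^\top\bar A_k(\tfrac34y+\tfrac14x)=\ell(y)+\tfrac34\sum_{j\ge1}4^{-j}s_j+\tfrac14\nabla\ell(w)^\top(x-w).$$

By (6), the middle term is at most $\frac14(\ell(w)-\ell(y)+\gamma)$. By convexity, the last term is at most $\frac14(\ell(x)-\ell(w))$. □

Reused samples are correlated with later iterates. The next lemma controls this dependence.

**Lemma 3** (Sampling error) Fix $\hat z\in\mathcal X$ and let $E_k=A_k-\bar A_k$. Define

$$Q=\sum_{k<T}\big(\|z_{k+1}-z_k\|^2+\|\mu_{k+1}-\mu_k\|^2\big),\qquad W=\sum_{k<T}\mu_{k+1}^\top E_k(\hat z)+\sqrt2\,\Big\|\sum_{k<T}E_k(z_{k+1})\Big\|.$$

Then $\mathbb E[W]\le\sigma\sqrt T\,(\frac12\mathbb E[Q]+81)$.

*Proof.* Let $Z_{j,k}$ be the error of the sample $H_{j,k}$, so that

$$E_k(z)=\tfrac34\sum_{j\ge0}4^{-j}Z_{j,k}(w_k-y)+Z_{0,k}(z-w_k).$$

Set $r_l=\|z_{l+1}-z_l\|+\|\mu_{l+1}-\mu_l\|+2/T$ and $s=(\mathbb E\sum_{l<T}r_l^2)^{1/2}$. Then $s^2\le3\mathbb E[Q]+12$.

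Fix $j$, and write $b=2^j$ and $k'=b\lfloor k/b\rfloor$. The error $Z_{j,k}$ is constant on each block of indices with the same $k'$. Let $d_k$ be one of the sequences $w_k-y$, $\hat z-w_k$ or $z_{k+1}-w_k$. Obtain $d_k'$ by replacing the indices $k$ and $k+1$ by $k'$. Both vectors have norm at most one, and (5) gives

$$\|d_k-d_k'\|+\|\mu_{k+1}-\mu_{k'}\|\le\sum_{l=k'}^kr_l.$$

Consider the two quantities

$$\sum_k\mu_{k+1}^\top Z_{j,k}d_k\qquad\text{and}\qquad\sqrt2\,\Big\|\sum_kZ_{j,k}d_k\Big\|.$$

Replacing $(\mu_{k+1},d_k)$ by $(\mu_{k'},d_k')$ changes each by at most $\sqrt2\,b\sum_l\|Z_{j,l}\|r_l$. By Cauchy–Schwarz, this has expectation at most $\sqrt2\,b\sigma\sqrt T\,s$.

The vectors $\mu_{k'}$ and $d'_k$ are determined before $Z_{j,k'}$ is drawn. After the replacement, the block sums are therefore martingale differences. The first quantity then has mean zero, and the second has mean at most $\sqrt2\,\sigma\sqrt{bT}\le\sqrt2\,b\sigma\sqrt T$.

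We now sum over the terms of $E_k$. Since $1+\frac34\sum_j4^{-j}2^j=\frac52$, we get

$$\mathbb E[W]\le\tfrac52\sqrt2\,\sigma\sqrt T\,(2s+1).$$

The claim follows from $5\sqrt2\,s\le s^2/6+75\le\frac12\mathbb E[Q]+77$. □

We next show that the quadrature error of a phase is absorbed by moving slightly toward the midpoint of $a$ and $u$.

**Lemma 4** (Quadrature error and slack) In a phase that is not stratified, let

$$e\triangleq F(a)+\sum_ih_i\nabla F(a+t_i(u-a))(u-a)-F(y).$$

For $x\in\mathcal X$, let $x^\theta\triangleq(1-2\theta)x+\theta a+\theta u$. Then $e\ge0$ and

$$P(F(x^\theta)+e)-f^*\le(1-2\theta)\delta(x)+\theta\delta(a)+\theta\delta(u)+\tau V.$$

*Proof.* Each coordinate of $e$ is the error of a right Riemann sum of a nondecreasing function, so $e\ge0$.

Fix $\mu\in\mathcal M$, and let $\ell=\mu^\top F$ and $\phi(t)=\ell(a+t(u-a))$. The derivative $\phi'$ is Lipschitz, and $\phi''\ge0$ almost everywhere. Integration by parts, (3) and (2) give

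$$\begin{aligned}\mu^\top e=\sum_i\int_{t_{i-1}}^{t_i}(t-t_{i-1})\phi''(t)\,dt&\le\int_0^1\big(\theta\min\{t,1-t\}+\tau\big)\phi''(t)\,dt\\&\le\theta\big(\phi(0)+\phi(1)-2\phi(\tfrac12)\big)+\tau V.\end{aligned}$$

By convexity, $\ell(x^\theta)\le(1-2\theta)\ell(x)+2\theta\phi(\frac12)$. Adding the two bounds cancels $\phi(\frac12)$. Maximizing over $\mu$ completes the proof. □

### 3.2 Rate Analysis with a Fixed Site

**Proposition 5** (Progress without values) For fixed inputs $(y,c,T)$ and fixed $x\in\mathcal X$, (G-AL) satisfies

$$\mathbb E[P(G(x_T))]\le\tfrac78P(G(y))+\tfrac18P(G(x))+\frac L{T^2}+\frac{41\sigma}{\sqrt T}.$$

*Proof.* Let $\mu\in\mathcal M$, $\ell=\mu^\top G$ and $\hat z=\frac34y+\frac14x$. We have $x_{k+1}-w_k=(z_{k+1}-z_k)/(T+k+1)$. Smoothness, convexity and Lemma 2(i) therefore give

$$\begin{aligned}(T+k+1)\ell(x_{k+1})&\le(T+k)\ell(x_k)+\ell(w_k)+\nabla\ell(w_k)^\top(z_{k+1}-w_k)+\tfrac L{2T}\|z_{k+1}-z_k\|^2\\&\le(T+k)\ell(x_k)+\mu^\top\bar A_k(z_{k+1})+\gamma+\tfrac L{2T}\|z_{k+1}-z_k\|^2.\end{aligned}$$

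Summing over $k$ yields

$$2T\ell(x_T)\le T\ell(y)+\sum_k\mu^\top\bar A_k(z_{k+1})+T\gamma+\tfrac L{2T}Q.\tag{7}$$

The saddle function in step [4] is $\frac1\rho$-strongly convex in $z$ and $\frac1\rho$-strongly concave in $\mu$. With $v_k=(z_k,\mu_k)$ and $v=(\hat z,\mu)$, it follows that

$$\mu^\top A_k(z_{k+1})-\mu_{k+1}^\top A_k(\hat z)\le\tfrac1{2\rho}\big(\|v-v_k\|^2-\|v-v_{k+1}\|^2-\|v_{k+1}-v_k\|^2\big).$$

Summing, and using $\|v-v_0\|^2\le2$ and $\|\mu\|\le\sqrt2$, gives

$$\sum_k\mu^\top\bar A_k(z_{k+1})\le\sum_k\mu_{k+1}^\top\bar A_k(\hat z)+\frac1\rho-\frac Q{2\rho}+W.$$

By Lemma 2(ii), each summand on the right is at most $\frac34P(G(y))+\frac14P(G(x))+\frac\gamma4$. These bounds hold on every sample path and for every $\mu$. Substituting into (7) and maximizing over $\mu$, we obtain

$$2T\,P(G(x_T))\le\tfrac{7T}4P(G(y))+\tfrac T4P(G(x))+\frac{11L}{6T}+\sigma\sqrt T\Big(1-\frac Q2\Big)+W.$$

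Take expectations, apply Lemma 3 and divide by $2T$. □

**Proposition 6** (Contraction in one phase) Let $\theta,\tau,T$ be deterministic, while $a$ and $u$ may depend on earlier samples. Then

$$\mathbb E[\delta(u^+)]\le\tfrac78\mathbb E[\delta(u)]+\theta\,\mathbb E[\delta(a)]+\tau V+\frac L{T^2}+\frac{44\sigma}{\sqrt T}+\frac{3\nu}{\sqrt M}.\tag{8}$$

For a stratified phase, (8) holds with $2L\tau^{3/2}$ in place of $\tau V$.

*Proof.* We have $G=F+e+\zeta$, where $e$ is as in Lemma 4 and $\zeta$ collects the sampling errors in $c$. Since $\sum_ih_i^2\le1/T$,

$$\mathbb E\|\zeta\|\le\nu/\sqrt M+\sigma/\sqrt T.$$

Note that $u^\theta=y$. Condition on everything preceding the call of (G-AL), and apply Proposition 5 with $x=(x^*)^\theta$. Lemma 4, used at $u$ and at $x^*$, gives

$$\tfrac78P(G(y))+\tfrac18P(G(x))-f^*\le\Big(\tfrac78(1-\theta)+\tfrac\theta8\Big)\delta(u)+\theta\delta(a)+\tau V+\sqrt2\|\zeta\|.$$

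The coefficient of $\delta(u)\ge0$ is at most $\frac78$. Since $e\ge0$, we also have $\delta(u^+)\le P(G(u^+))-f^*+\sqrt2\|\zeta\|$. Taking expectations proves (8).

In a stratified phase, $y=u$. We apply the same argument with $e=0$ and $x=x^*$, and include the quadrature error in $\zeta$. Given $a$ and $u$, this error is a sum of independent centered vectors with norms at most $Lh_i^2/2$. It adds at most $\frac L2(\sum_ih_i^4)^{1/2}\le\frac L2\tau^{3/2}$ to $\mathbb E\|\zeta\|$. □

### 3.3 Rate Analysis with One, Two and Three Sites

Fix $\epsilon\in(0,V]$ and $M=1+\lceil(240\nu/\epsilon)^2\rceil$.

To initialize, measure at an arbitrary site $a$ and average $1+\lceil(6\sigma/V)^2\rceil$ Jacobian samples there to obtain $\bar H$. Let $u$ minimize $P(\hat F(a)+\bar H(x-a))$ over $x\in\mathcal X$. By (2), each Lagrangian exceeds its tangent at $a$ by an amount in $[0,V]$. Therefore

$$\mathbb E[\delta(u)]\le V+2\sqrt2\,\mathbb E\big[\|\hat F(a)-F(a)\|+\|\bar H-\nabla F(a)\|\big]\le2V.$$

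**Lemma 7** (Stages) Suppose that $\epsilon\le\Delta'\le\Delta\le2V$ and $\mathbb E[\delta(u)]\le\Delta$. A sequence of phases produces a point with expected error at most $\Delta'$ using $\mathcal O(\sqrt{L/\Delta'}+\sigma^2/\Delta'^2+C)$ gradient calls, where

(U) $C=V/\Delta'$, using only the initial site;

(S) $C=(L/\Delta')^{2/3}$, using only the initial site and stratified phases;

(N) $C=(\Delta/\Delta')\log(1+V/\Delta)$, using one new site, placed at the starting point $u$.

*Proof.* Let $\Delta_s=(15/16)^s\Delta$, and run phases $s=1,2,\dots$ until $\Delta_s\le\Delta'$. In phase $s$, set

$$\omega=\Delta_s/75\ge\epsilon/80,\qquad T=\big\lceil\sqrt{L/\omega}+(44\sigma/\omega)^2\big\rceil.$$

Choose $(\theta,\tau)=(0,\omega/V)$ in case (U), $(0,(\omega/2L)^{2/3})$ in case (S), and $(\omega/\Delta,\omega/V)$ in case (N).

Each of the last five terms of (8) is then at most $\omega$. Since $\frac78\Delta_{s-1}+5\omega=\Delta_s$, induction bounds the expected error after phase $s$ by $\Delta_s$.

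Phase $s$ uses at most $q+2T$ gradient calls. In case (N), the ratio $\theta/\tau=V/\Delta$ in (4) does not depend on $s$. In all three cases the costs are thus bounded by geometric series with the stated sums. □

**Theorem 8** (Upper bounds) Let Assumption 1 hold and $\kappa=L/\epsilon\ge2$. For each entry $\Theta(B)$ of Table 1, there is a method with the corresponding number of sites that returns $\hat x$ with $\mathbb E[\delta(\hat x)]\le\epsilon$. It uses $\mathcal O(B+\sigma^2/\epsilon^2)$ calls of $\mathcal{SO}^{\rm fir}$ and $\mathcal O(1+\nu^2/\epsilon^2)$ calls of $\mathcal{SO}^{\rm zer}$. The constants are absolute, and the methods in the deterministic column use no randomness beyond that of the oracles.

*Proof.* Take $V=L$, initialize, and apply Lemma 7 as follows.

| Method | Stages and their targets $\Delta'$ | Order of the sum of the costs $C$ |
|---|---|---|
| One site, deterministic | (U) to $\epsilon$ | $\kappa$ |
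| One site, randomized | (S) to $\epsilon$ | $\kappa^{2/3}$ |
| Two sites, deterministic | (U) to $L/\sqrt{\kappa\log\kappa}$; (N) to $\epsilon$ | $\sqrt{\kappa\log\kappa}$ |
| Two sites, randomized | (S) to $L\kappa^{-3/4}$; (N) to $\epsilon$ | $\kappa^{1/2}+\kappa^{1/4}\log\kappa$ |
| Three sites, deterministic | (U) to $L\kappa^{-1/3}$; (N) to $L\kappa^{-2/3}$; (N) to $\epsilon$ | $\kappa^{1/3}\log\kappa$ |

All remaining gradient calls total $\mathcal O(\sqrt\kappa+\sigma^2/\epsilon^2)$. Each site takes $M$ value samples. □

We now turn to the nonsmooth class of Zhang and Shanbhag (2024). A convex function $h:\mathbb R^n\to\mathbb R$ is $(\alpha,\beta)$-*smoothable* if, for every $\eta>0$, some convex $(\alpha/\eta)$-smooth function $h_\eta$ satisfies $h_\eta\le h\le h_\eta+\eta\beta$ on $\mathbb R^n$ (Beck and Teboulle 2012).

**Corollary 9** (One site for smoothable data) Replace Assumption 1(c) by $(\alpha,\beta)$-smoothability of $f,g_1,\dots,g_m$, and let the oracles of Definition 1 act on their smoothings. Put $\Gamma=(1+R\sqrt m)\sqrt{\alpha\beta}\,D$ and let $0<\epsilon\le\Gamma/3$. Then one arbitrary site suffices to obtain $\mathbb E[\delta(\hat x)]\le2\epsilon$ with $\mathcal O(\Gamma/\epsilon+\sigma^2/\epsilon^2)$ gradient calls and $\mathcal O(1+\nu^2/\epsilon^2)$ value samples.

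*Proof.* Let $h$ be smoothable, let $d$ be a unit vector, and let $s,\eta'>0$. We have $h_{\eta'}-\eta\beta\le h_\eta\le h_{\eta'}+\eta'\beta$. Convexity of $h_\eta$ and smoothness of $h_{\eta'}$ then give

$$\begin{aligned}(\nabla h_\eta(x)-\nabla h_\eta(x'))^\top d&\le\frac{h_\eta(x+sd)-h_\eta(x)+h_\eta(x'-sd)-h_\eta(x')}s\\&\le\frac{2\beta(\eta+\eta')}s+\frac{\alpha(\|x-x'\|+s)}{\eta'}.\end{aligned}$$

Taking $\eta'=s\sqrt{\alpha/\beta}$ and letting $s\to\infty$ shows that $\|\nabla h_\eta(x)-\nabla h_\eta(x')\|\le3\sqrt{\alpha\beta}$.

Now choose $\eta=\epsilon/((1+R\sqrt m)\beta)$. The smoothed data $F_\eta$ admit $L=\Gamma^2/\epsilon$ and $V=3\Gamma\le L$. Moreover, $P(F_\eta)\le P(F)\le P(F_\eta)+\epsilon$.

The proof of Lemma 7 uses $x^*$ and $f^*$ only as a minimizer and the minimum of $P\circ F$, so it applies to $F_\eta$. Initialization followed by stage (U) with target $\epsilon$ gives the claim. □

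### 3.4 Lower Bounds

In this subsection the oracles are exact. A method makes at most $N$ gradient calls, and all its queries lie in $\mathcal X$. A *round* is a set of sites named simultaneously, at any time during the run. Methods with $r$ sites are a special case of methods with $r$ rounds.

Our instances have $R=4$ and $L\le96$. Multiplying $f$ and $g$ by a constant gives any other value of $L$. The objective is always the last coordinate $t$, so (1) gives $\delta\ge|t-f^*|$. We write $\Sigma_K$ for the unit simplex in $\mathbb R^K$ and $\mathbf e_j$ for its vertices.

We use bump functions, as in the classical lower bounds for quadrature (Bakhvalov 1959). For an interval $I$ of length $h$, let

$$\psi_I(s)=\int_{-\infty}^s\operatorname{dist}(r,\mathbb R\setminus I)\,dr.$$

Then $|\psi_I''|\le1$ almost everywhere, and $\psi_I'$ vanishes outside the interior of $I$. Also, $\psi_I$ equals $0$ to the left of $I$ and $h^2/4$ to its right.

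Given at most $k$ points inside $I$, split $I$ at those points, add the bumps of the pieces, and scale down if necessary. By Cauchy–Schwarz, this produces a function with the same properties, except that its final value is $h^2/(4(k+1))$ and its derivative also vanishes at the given points. We say that it is *hidden in $I$* from those points.

**Theorem 10** (One round) There is an absolute constant $c>0$ with the following property. For any $N,S\ge1$, every method that uses one round of at most $S$ sites has $\mathbb E[\delta(\hat x)]\ge cLN^{-3/2}$ on some instance with $n=m=2S+1$. If the method is deterministic, the bound improves to $cL/N$.

*Proof.* Let $K=2S$ and $x=(u,t)\in\Sigma_K\times[-1,1]$. For an index $J\le K$, impose the constraints

$$g_0=\tfrac12(\|u\|^2-1)+\sum_j\psi_j(u_j)-t\le0,\qquad g_j=\mathbb 1[j=J]-u_j\le0\quad(1\le j\le K).$$

Each $\psi_j$ will vanish on $(-\infty,\frac12]$ and satisfy $|\psi_j''|\le1$ and $\psi_j'(1)=0$. Thus $g_0$ is convex and $2$-smooth. The tangent inequality at $\mathbf e_J$ reads

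$$\tfrac12(\|u\|^2-1)+\sum_j\psi_j(u_j)\ge\psi_J(1)-(1-u_J).\tag{9}$$

It follows that $t+g_0+g_J\ge\psi_J(1)$. Since $(\mathbf e_J,\psi_J(1))$ is feasible, $f^*=\psi_J(1)$, and there is a multiplier of norm $\sqrt2\le R/2$.

The Jacobian does not depend on $J$. Also, each point of $\Sigma_K$ has at most one coordinate above $\frac12$.

*Deterministic methods.* Run the method with every $\psi_j=0$. When it names its sites, choose $J$ so that $u_J\le\frac12$ at all of them, and finish the run. Now replace $\psi_J$ by a function hidden in $[\frac12,1]$ from the values of $u_J$ at the $N$ gradient calls. No answer changes, but $f^*$ increases by $1/(16(N+1))$. On one of the two instances, the error is at least half this amount.

*Randomized methods.* Split $[\frac12,1]$ into $2N$ equal intervals $I_l$. Set $\psi_j=\sum_ls_{jl}\psi_{I_l}$ with independent uniform signs $s_{jl}$, and draw $J$ uniformly and independently. Then

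$$f^*=\frac1{64N^2}\sum_{l=1}^{2N}s_{Jl}.$$

The sites are independent of $J$. Hence the event $\mathcal E$ that $u_J\le\frac12$ at every site has probability at least $\frac12$.

Condition on $J$, on the method's internal randomness, and on the signs with $j\ne J$. Each gradient answer depends on at most one sign $s_{Jl}$, which we reveal. The revealed signs determine whether $\mathcal E$ occurs. On $\mathcal E$, they also determine all measured values and the output, while at least $N$ signs remain independent and uniform.

The sum $Y$ of the remaining signs is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality therefore gives $\mathbb E|Y-b|\ge\mathbb E|Y|\ge\sqrt{N/3}$ for every constant $b$. The error averaged over instances is at least $\sqrt{N/3}/(128N^2)$. □

The logarithm in (4) comes from resolving many length scales. The next result shows that deterministic methods with two sites cannot avoid it.

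**Theorem 11** (Two rounds) There is an absolute constant $c>0$ with the following property. For $N\ge32$, every deterministic method that uses two rounds of at most $N$ sites each has $\delta(\hat x)\ge cL(\log N)/N^2$ on some instance.

*Proof.* Set

$$p=\lfloor\tfrac15\log_2N\rfloor,\qquad\Delta=\frac1{16(N+1)},\qquad\phi_i(s)=\Delta\big((1-2^is)_+^2+s-1\big)\quad(1\le i\le p).$$

Let $K$ be the power of two with $2^{p+2}N\le K<2^{p+3}N$. Let $U$ be a normalized $K\times K$ Hadamard matrix, so that $U$ is orthogonal with entries $\pm K^{-1/2}$.

*The instances.* The variables are $(u,v,t)\in\Sigma_K\times\Sigma_K\times[-1,1]$. An instance is specified by indices $J,J'\le K$ and $i^*\le p$, and by two functions $\psi$ and $\chi$. The function $\psi$ is hidden in $[\frac12,1]$ and has $\psi(1)=\Delta$. The function $\chi$ is either zero or $2\Delta4^{i^*}$ times a function hidden in $[2^{-i^*-1},2^{-i^*}]$. For $j,l\le K$ and $i\le p$, the constraints are

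$$\begin{aligned}&(\mathrm A_j)&&\mathbb 1[j=J]-u_j\le0,\\&(\mathrm B_l^\pm)&&\frac{\|u\|^2-1}{2\sqrt K}\pm\big[U\big(\psi(u_J)\mathbf e_{J'}-\Delta v\big)\big]_l\le0,\\&(\mathrm C_{ij})&&\phi_i(v_j)+\mathbb 1[(i,j)=(i^*,J')]\,\chi(v_j)-t\le0.\end{aligned}$$

Each $(\mathrm B_l^\pm)$ is convex and $2K^{-1/2}$-smooth. Since $\phi_i''=2\Delta4^i$ on $(-\infty,2^{-i})$, each $(\mathrm C_{ij})$ is convex and $4\Delta4^i$-smooth. The squared smoothness constants sum to at most

$$8+16K\Delta^2\sum_{i\le p}16^i\le8+\frac8{15}\cdot\frac{32^p}N\le9.$$

With $D^2=8$ and $R=4$, this gives $L\le96$.

*The optimal value.* Since $\phi_i(0)=\phi_i(1)=0$ and $\chi(1)\ge0$, the point $(\mathbf e_J,\mathbf e_{J'},\chi(1))$ is feasible.

Assign multiplier $1$ to $(\mathrm A_J)$ and to $(\mathrm C_{i^*J'})$. For each $l$, assign multiplier $K^{-1/2}$ to the constraint $(\mathrm B_l^\pm)$ whose sign is that of $U_{lJ'}$. By orthogonality and (9), the weighted sum of the B-constraints equals

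$$\tfrac12(\|u\|^2-1)+\psi(u_J)-\Delta v_{J'}\ \ge\ \Delta(1-v_{J'})-(1-u_J).$$

By the tangent inequality at $v_{J'}=1$, the left side of $(\mathrm C_{i^*J'})$ is at least $\chi(1)-\Delta(1-v_{J'})-t$. The Lagrangian is therefore at least $\chi(1)$ everywhere. Hence $f^*=\chi(1)$, with a multiplier of norm $\sqrt3\le R/2$.

*The adversary.* We may assume that both rounds take place. Until the second round is named, answer all queries using the formulas with $\psi=\chi=0$. These answers do not involve $J'$ or $i^*$, and the gradient answers do not involve $J$. When the first round is named, choose $J$ so that $u_J\le\frac12$ at each of its sites.

When the second round is named, choose $J'$ so that $v_{J'}\le2^{-p-1}$ at every site of both rounds. This is possible because each of the at most $2N$ sites excludes fewer than $2^{p+1}$ indices. Choose $\psi$ hidden from the values of $u_J$ at the gradient calls made so far, with $\psi(1)=\Delta$. With $\chi=0$, this defines an instance on which every earlier answer is correct. Finish the run on that instance.

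The $p$ open intervals $(2^{-i-1},2^{-i})$ are disjoint. One of them, with index $i^*$, contains the value $v_{J'}$ for at most $N/p$ gradient calls. Define a second instance by hiding $\chi$ in that interval from those values. All gradient answers are unchanged. So are all measured values, because $\chi(v_{J'})=0$ at every site. Yet the optimal value increases by

$$\chi(1)\ge2\Delta4^{i^*}\cdot\frac{4^{-i^*-1}}{4(N/p+1)}\ge\frac{\Delta p}{16N}.$$

On one of the two instances the error is at least $\Delta p/(32N)$, which is of order $(\log N)/N^2$. □

Theorems 10 and 11 give the lower bounds $\Omega(\kappa)$, $\Omega(\kappa^{2/3})$ and $\Omega(\sqrt{\kappa\log\kappa})$ in Table 1. For the remaining entries, take $g\equiv-1$. By Woodworth and Srebro (2016, Theorem 7, with two components), in sufficiently high dimension every randomized method needs $\Omega(\sqrt{L_fD^2/\epsilon})$ gradient calls to minimize some convex $L_f$-smooth function over a ball of diameter $D$ to expected error $\epsilon$. This completes the proof of Table 1.

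**Remark** The lower bounds also hold under Slater's condition. Add a variable $r\in[0,1]$, subtract it from every constraint, and add $\|\lambda^*\|_1r$ to the objective. The coefficient $\|\lambda^*\|_1$ is the same for all instances in each family, so it reveals nothing. The optimal value and the multiplier are unchanged, and $D^2$ increases by one.

## 4 CONCLUDING REMARKS

For smooth convex programs, the optimal gradient complexity requires exactly two constraint sites with randomization and exactly three without it. Noise increases the number of samples but not the number of sites. For smoothable data, one site gives the usual $\mathcal O(1/\epsilon)$ smoothing rate plus the sampling term.

These results count oracle calls. The scheme requires bounds on $D,R,L,\sigma$ and $\nu$, and we have not counted the arithmetic needed for the explicit saddle-point problem in step [4]. The instances of Theorem 11 have polynomially many constraints, and we do not know whether the logarithm persists for fixed $m$. The number of sites needed for linear convergence under strong convexity is also left open.
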